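# On Chords and Cones of Nonnegative Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang characterized, by linear matrix inequalities, the quadratic functions that are nonnegative on a nonempty domain defined by one concave quadratic inequality and one linear inequality. We give a short proof of their theorem under its original hypotheses. The required rank-one decomposition comes from a single explicit formula, whose terms arise from chords parallel to the bounding hyperplane. The proof uses no induction, no extreme rays and no form of the S-procedure. The same formula gives their theorems for one arbitrary quadratic inequality and for one strictly concave quadratic equation. A separate argument shows that, in the main theorem, a matrix of rank $r$ needs only $r$ terms, where the original bound was $r+1$.

**Keywords:** LMI, SDP, Quadratic Functions, S-Procedure, Rank-One Decomposition.

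**AMS subject classification:** 90C22, 90C20.

## 1 Introduction

Minimizing a quadratic function over a set amounts to deciding which quadratic functions are nonnegative on that set. For a few sets the answer can be given by linear matrix inequalities (LMIs), and the minimization becomes a semidefinite program (SDP). The classical example is Yakubovich's S-procedure [10], which covers one quadratic inequality. The main theorem of Sturm and Zhang [9, Theorem 3] allows an additional linear inequality when the quadratic function is concave. In particular, it covers an ellipsoid cut by a half-space.

In this paper we give a simpler proof of that theorem. Its substance is that every matrix $X$ satisfying certain LMIs is a sum of matrices $yy^T$ with $y$ feasible. We factor $X$ so that each column is either feasible or parallel to the bounding hyperplane. A line through a feasible column, in the direction of an infeasible one, cannot cross that hyperplane. Its two intersections with the quadric are therefore feasible, and a weighted sum over these points recovers $X$.

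The closest earlier proofs are of two kinds. The proof in [9] removes one rank-one matrix at a time and must preserve a second order cone constraint on the remainder. It needs two procedures, a step length rule and an induction with three cases. Burer [2, Section 6.1] and Argue, Kılınç-Karzan and Wang [1, Section 3] show instead, for the ball or the second order cone, that all extreme rays of the LMI cone have rank one; see also [3]. This route uses the representation of a cone by its extreme rays, a case analysis of the active constraints, and the theorem for one quadratic constraint as a prior result. Our proof needs none of these, and it obtains the one-constraint theorem as a by-product.

Several ingredients are borrowed. The initial factorization is Step 0 of Procedure 2 in [9]. The descriptions of the homogenized domains and the duality and closedness arguments also come from [9], and we prove them again here. Restricting a quadratic form to a line or a plane is a classical device in this subject [4, 5, 7]. Our weights are those used in the Skorokhod embedding to write a centered distribution as a mixture of centered two-point distributions [6]. What we add is the observation that this mixture, applied to that factorization, completes the decomposition in one step.

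Section 2 contains the definitions and Section 3 describes the homogenized domains. Section 4 gives the formula and derives Theorems 1, 2 and 3, numbered as in [9]. Apart from Section 2, the proof of the main result, Theorem 3, uses only Lemmas 1 and 2 and Proposition 1. Section 5 reduces the number of terms, and Section 6 concludes.

**Notation.** Vectors in $\Re^{1+n}$ are columns, written $y=(t,x)$. We write $\mathcal S_+$ for the cone of symmetric positive semidefinite matrices of order $1+n$, and $X\succeq0$ for $X\in\mathcal S_+$. The inner product of symmetric matrices is $X\bullet Y=\operatorname{tr}XY$. All cones contain the origin. The dual cone $C^*$ consists of the elements that have a nonnegative inner product with every element of $C$.

## 2 Preliminaries

Throughout, $q(x)=c+2b^Tx+x^TAx$ with $A$ symmetric. Its matrix and its homogeneous form are

$$M=\mathrm M(q):=\begin{bmatrix}c&b^T\\ b&A\end{bmatrix},\qquad Q(y):=y^TMy .$$

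For a nonempty set $S\subseteq\Re^n$, let $\mathcal{FC}_+(S)$ be the cone of matrices $\mathrm M(f)$ of the quadratic functions $f$ that are nonnegative on $S$. The *homogenization* of $S$ is

$$\mathcal H(S):=\operatorname{cl}\{(t,x)\mid t>0,\ x/t\in S\}.$$

For a cone $C\subseteq\Re^{1+n}$ we put

$$\mathcal P(C):=\operatorname{conv}\{yy^T\mid y\in C\}.$$

This is a convex cone, and $\mathcal P(C)=\mathcal P(C\cup(-C))$. Since $y^T\mathrm M(f)y=t^2f(x/t)$ for $t>0$, continuity gives

$$\mathcal{FC}_+(S)=\mathcal P(\mathcal H(S))^*. \tag{1}$$

In particular, $\mathcal{FC}_+(\Re^n)=\mathcal S_+$.

We use three standard facts about duality. First, $\mathcal S_+^*=\mathcal S_+$. Second, the dual of a sum of cones is the intersection of their duals. Third, $G^{**}=\operatorname{cl}G$ for every convex cone $G$ in a Euclidean space; this is the bi-polar theorem [8, Section 14].

Finally, suppose that $Q(u)>0>Q(z)$. The quadratic polynomial $s\mapsto Q(u+sz)$ has two roots $\alpha<0<\beta$ and is positive between them. Their product is

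$$\alpha\beta=Q(u)/Q(z). \tag{2}$$

We call $\{u+sz\mid\alpha\le s\le\beta\}$ the *chord through $u$ in direction $z$*. The form $Q$ vanishes at both of its endpoints.

## 3 Quadratically Constrained Sets

Fix $a\in\Re^{1+n}$, and let

$$D:=\{x\mid q(x)\ge0\},\qquad L:=\{x\mid a^T(1,x)\ge0\}.$$

**Lemma 1** *Let $C\subseteq\Re_+\times\Re^n$ be a closed convex cone whose slice $S=\{x\mid(1,x)\in C\}$ is nonempty. Then $\mathcal H(S)=C$.*

**Proof.** By definition, $\mathcal H(S)$ is the closure of the part of $C$ where $t>0$. For $y\in C$ and $\bar x\in S$, this part contains $y+\epsilon(1,\bar x)$ for all $\epsilon>0$. It is therefore dense in $C$. **Q.E.D.**

If $q$ is concave, write $A=-R^TR$ and $\ell(y):=ct+2b^Tx$, so that $Q(y)=t\,\ell(y)-\|Rx\|^2$. In this case we define

$$\begin{aligned}K&:=\{y\mid t\ge0,\ \ell(y)\ge0,\ Q(y)\ge0\}\\&\ =\{y\mid t+\ell(y)\ge\|(t-\ell(y),\,2Rx)\|\}.\end{aligned} \tag{3}$$

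The two descriptions agree because $(t+\ell)^2-(t-\ell)^2=4t\ell$, and because $t+\ell\ge|t-\ell|$ means $t,\ell\ge0$. The second description is a second order cone constraint, so $K$ is a closed convex cone. The same is true of

$$K_a:=\{y\in K\mid a^Ty\ge0\}.$$

**Lemma 2** *Let $q$ be concave and $D\cap L\neq\emptyset$.*

*(a) $\mathcal H(D)=K$ and $\mathcal H(D\cap L)=K_a$.*

*(b) If $Q(y)\ge0$, then $y\in K$ or $-y\in K$.*

*(c) If $u\in K_a$, $a^Tz=0$ and $Q(u)>0>Q(z)$, then the chord through $u$ in direction $z$ lies in $K_a$.*

**Proof.** All three parts use the inequality $t\,\ell(y)\ge Q(y)$.

(a) At $t=1$ the condition $\ell\ge0$ in (3) is redundant. Hence the slices of $K$ and $K_a$ are $D$ and $D\cap L$, and Lemma 1 applies.

(b) We have $t\ell\ge0$, so $t$ and $\ell$ are both nonnegative or both nonpositive.

(c) Strictly between the endpoints we have $t\ell\ge Q>0$. Both $t$ and $\ell$ are positive at $u$, so by continuity they are nonnegative on the whole chord. Thus the chord lies in $K$. Along it, $a^Ty$ has the constant value $a^Tu\ge0$. **Q.E.D.**

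The next lemma does not assume concavity. It is needed only for Theorem 1.

**Lemma 3** *If $D\ne\emptyset$, then $\mathcal H(D)\cup(-\mathcal H(D))=\{y\mid Q(y)\ge0\}$.*

**Proof.** The inclusion $\subseteq$ holds by continuity. Conversely, let $y=(t,x)$ satisfy $Q(y)\ge0$. If $t\neq0$, then $x/t\in D$ and we are done. If $t=0$, take $\bar y=(1,\bar x)$ with $\bar x\in D$, and choose the sign of $y$ so that $y^TM\bar y\ge0$. For $\epsilon>0$, the vector $y+\epsilon\bar y$ has a positive first entry and satisfies $Q(y+\epsilon\bar y)\ge0$. Hence it lies in $\mathcal H(D)$, and so does its limit $y$. **Q.E.D.**

## 4 Dual Matrix Decompositions

### 4.1 The chord formula

**Proposition 1** *Let $X=\sum_{i=1}^rp_ip_i^T$ and $M\bullet X\ge0$. Then $X$ is a nonnegative combination of matrices $yy^T$, where each $y$ is either*

- *a vector $p_i$ with $Q(p_i)\ge0$, or*
- *an endpoint of the chord through some $p_i$ in the direction of some $p_j$, with $Q(p_i)>0>Q(p_j)$.*

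*If $M\bullet X=0$, only vectors with $Q(y)=0$ are needed.*

**Proof.** Let $Q(u)>0>Q(z)$, and let $y_-=u+\alpha z$ and $y_+=u+\beta z$ be the endpoints of the chord. Consider the convex combination

$$E(u,z):=\frac{\beta}{\beta-\alpha}\,y_-y_-^T+\frac{-\alpha}{\beta-\alpha}\,y_+y_+^T .$$

On expanding, the mixed terms cancel. By (2),

$$E(u,z)=uu^T-\alpha\beta\,zz^T=uu^T+\frac{Q(u)}{|Q(z)|}\,zz^T. \tag{4}$$

Put $g_i=Q(p_i)$, $I=\{i\mid g_i>0\}$ and $J=\{j\mid g_j<0\}$, and note that $\sum_ig_i=M\bullet X$. If $J=\emptyset$, the given decomposition has the required form. Otherwise

$$\sigma:=\sum_{i\in I}g_i=M\bullet X+\sum_{j\in J}|g_j|>0,$$

and

$$X=\sum_{i:\,g_i=0}p_ip_i^T+\frac{M\bullet X}{\sigma}\sum_{i\in I}p_ip_i^T+\sum_{i\in I}\sum_{j\in J}\frac{|g_j|}{\sigma}\,E(p_i,p_j). \tag{5}$$

To verify (5), substitute (4). For $i\in I$, the coefficient of $p_ip_i^T$ is $(M\bullet X+\sum_{j\in J}|g_j|)/\sigma=1$. For $j\in J$, the coefficient of $p_jp_j^T$ is $\sum_{i\in I}g_i/\sigma=1$. Both assertions follow from (5). **Q.E.D.**

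### 4.2 One quadratic constraint

The two results in this subsection are by-products and are not used later.

**Theorem 1** *Let $q$ be any quadratic function with $D\ne\emptyset$. Then*

$$\mathcal P(\mathcal H(D))=\{X\succeq0\mid M\bullet X\ge0\},\qquad \mathcal{FC}_+(D)=\operatorname{cl}(\mathcal S_++\Re_+M).$$

**Proof.** By Lemma 3, $\mathcal P(\mathcal H(D))=\mathcal P(\{y\mid Q(y)\ge0\})$. This cone is contained in $\{X\succeq0\mid M\bullet X\ge0\}$, and Proposition 1 gives the reverse inclusion. The latter cone is $(\mathcal S_++\Re_+M)^*$, so (1) and the bi-polar theorem give the second identity. **Q.E.D.**

**Theorem 2** *Let $q$ be strictly concave, with $D_0:=\{x\mid q(x)=0\}\neq\emptyset$. Then*

$$\mathcal P(\mathcal H(D_0))=\{X\succeq0\mid M\bullet X=0\},\qquad \mathcal{FC}_+(D_0)=\operatorname{cl}(\mathcal S_++\Re M).$$

**Proof.** Since $A$ is negative definite, $Q(0,x)=0$ forces $x=0$. Hence $\mathcal H(D_0)\cup(-\mathcal H(D_0))=\{y\mid Q(y)=0\}$. Now argue as for Theorem 1, using the last assertion of Proposition 1. **Q.E.D.**

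### 4.3 One linear and one concave quadratic constraint

We come to the main theorem. The discussion paper [9] prints $\mathcal{FC}_+(D)$ on the left of (7), but its proof shows that $\mathcal{FC}_+(D\cap L)$ is meant.

**Theorem 3** *Let $q$ be concave and $D\cap L\ne\emptyset$. Then*

$$\operatorname{conv}\{yy^T\mid y\in\mathcal H(D\cap L)\}=\{X\succeq0\mid M\bullet X\ge0,\ Xa\in\mathcal H(D)\}. \tag{6}$$

*The dual of this cone is*

$$\mathcal{FC}_+(D\cap L)=\operatorname{cl}\{Z\mid Z-\lambda M-a\psi^T-\psi a^T\succeq0\ \text{ for some }\lambda\ge0,\ \psi\in\mathcal H(D)^*\}. \tag{7}$$

**Proof.** By Lemma 2(a), $\mathcal H(D)=K$ and the left side of (6) is $\mathcal P(K_a)$. The right side is a convex cone. It contains $yy^T$ for every $y\in K_a$, since $Q(y)\ge0$ and $yy^Ta=(a^Ty)y\in K$. This proves the inclusion $\subseteq$.

Conversely, let $X\neq0$ belong to the right side, and write $X=UU^T$ with $r=\operatorname{rank}X$ columns $p_1,\dots,p_r$. After multiplying $U$ on the right by an orthogonal matrix, we may assume that $U^Ta=(\rho,0,\dots,0)$ with $\rho\ge0$. Then $Xa=\rho p_1$. If $\rho>0$, it follows that $p_1\in K_a$. So every column lies in $K_a$ or is orthogonal to $a$. By Lemma 2(b), a column orthogonal to $a$ with $Q\ge0$ lies in $K_a$ after a possible change of sign. We have thus arranged that

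$$Q(p_i)\ge0\ \Longrightarrow\ p_i\in K_a,\qquad\qquad Q(p_i)<0\ \Longrightarrow\ a^Tp_i=0. \tag{8}$$

By (8) and Lemma 2(c), all the vectors $y$ in Proposition 1 lie in $K_a$. Hence $X\in\mathcal P(K_a)$, which proves (6).

The set under the closure sign in (7) is the convex cone

$$G:=\mathcal S_++\Re_+M+\{a\psi^T+\psi a^T\mid\psi\in K^*\}.$$

Since $X\bullet(a\psi^T+\psi a^T)=2\psi^TXa$ and $K^{**}=K$, its dual $G^*$ is the right side of (6). By (1) and (6), $\mathcal{FC}_+(D\cap L)=G^{**}=\operatorname{cl}G$. **Q.E.D.**

For completeness, we derive the two consequences drawn in [9]: the extended S-procedure and the exact SDP formulation.

**Corollary 1** *Let $q$ be concave, and suppose that $q(\bar x)>0$ and $a^T(1,\bar x)>0$ for some $\bar x$. Then the closure in (7) can be omitted. Thus a quadratic function $f$ is nonnegative on $D\cap L$ if and only if there are $\lambda\ge0$ and $\psi\in K^*$ such that*

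$$f(x)\ge\lambda q(x)+2\,\big(a^T(1,x)\big)\big(\psi^T(1,x)\big)\quad\text{for all }x\in\Re^n.$$

**Proof.** By (3), $K$ contains a closed ball of some radius $\delta>0$ around $\bar y=(1,\bar x)$. Hence $\psi^T\bar y\ge\delta\|\psi\|$ for all $\psi\in K^*$. Let $Z_k\in G$, with multipliers $\lambda_k$ and $\psi_k$, converge to $Z$. Then

$$\bar y^TZ_k\bar y\ \ge\ \lambda_kq(\bar x)+2\delta\,(a^T\bar y)\,\|\psi_k\|.$$

The multipliers are therefore bounded, and any cluster point of them shows that $Z\in G$. The last assertion follows from $\mathcal{FC}_+(\Re^n)=\mathcal S_+$. **Q.E.D.**

**Corollary 2** *Let $q$ be concave and $D\cap L\ne\emptyset$. For every quadratic function $f$,*

$$\inf_{x\in D\cap L}f(x)=\inf\{\mathrm M(f)\bullet X\mid X\succeq0,\ M\bullet X\ge0,\ Xa\in K,\ X_{11}=1\}.$$

**Proof.** Each $x\in D\cap L$ gives a feasible matrix $(1,x)(1,x)^T$ of value $f(x)$. Conversely, let $\phi\in\Re$ be a lower bound for $f$ on $D\cap L$. By (1) and (6), every feasible $X$ satisfies $0\le\mathrm M(f-\phi)\bullet X=\mathrm M(f)\bullet X-\phi$. **Q.E.D.**

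## 5 The Number of Terms

Formula (5) may use on the order of $r^2$ vectors, whereas [9, Proposition 5] uses at most $r+1$. The count plays no part in Theorem 3, but Lemma 2(c) also yields the least possible number, $r$. We use the plane rotations of [9], and first perform those that stay orthogonal to $a$.

**Proposition 2** *Let $q$ be concave and $D\cap L\ne\emptyset$. Every matrix $X$ of rank $r\ge1$ in the cone (6) can be written as $X=\sum_{i=1}^ry_iy_i^T$ with all $y_i\in\mathcal H(D\cap L)$.*

**Proof.** Call a column positive or negative according to the sign of $Q$. The factorization in the proof of Theorem 3 has $r$ columns and two properties: it satisfies (8), and at most one positive column is not orthogonal to $a$. We modify it while keeping both properties.

Suppose that there is a negative column $z$. Since $M\bullet X\ge0$, there is also a positive column $u$. Choose $u$ orthogonal to $a$ if possible. With $\alpha,\beta$ as in (2), replace $u$ and $z$ by

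$$v=\frac{u+\beta z}{\sqrt{1+\beta^2}},\qquad w=\frac{\beta u-z}{\sqrt{1+\beta^2}}.$$

Then $vv^T+ww^T=uu^T+zz^T$ and $Q(v)=0$. Moreover, $v\in K_a$ by Lemma 2(c).

If $a^Tu=0$, then $a^Tw=0$. By Lemma 2(b), both properties hold after a possible change of the sign of $w$.

If $a^Tu\ne0$, then $u$ was the only positive column, so $Q(u)+Q(z)\ge M\bullet X\ge0$. By (2), this gives $\alpha\le-1/\beta<0$. Hence $u-z/\beta$ lies on the chord, and its positive multiple $w$ lies in $K_a$. Again both properties hold.

Each step needs two columns with $Q\neq0$ and lowers the number of such columns. After at most $r-1$ steps no negative column remains, and (8) places all columns in $K_a$. **Q.E.D.**

## 6 Conclusion

The theorem of Sturm and Zhang follows from the identity (5) and the fact that a chord parallel to a hyperplane stays on one side of it. The condition $Xa\in\mathcal H(D)$ is used only once in the decomposition, to make one column feasible, and it never has to be maintained for a remainder. Concavity enters the proof of Theorem 3 only through the cone $K$ and Lemma 2. The identity itself holds for every quadratic form, which is why it also gives Theorems 1 and 2.
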